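# A fixed parameter sequence makes secant-type methods doubly exponentially convergent up to the Kantorovich threshold, in corank at most one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Kantorovich's condition, Newton's method needs about $\log_2(1/\varepsilon)$ steps in the worst case to reach accuracy $\varepsilon$. We show that one explicit sequence of parameters $\theta_n\in[1,2)$ in the secant-type method lowers this number to $O(\log\log(1/\varepsilon))$. The result holds in every real Banach space, under Kantorovich's hypotheses on an enlarged ball. It requires that the normalized derivative at the solution be bounded below by $1/\beta$ on a hyperplane, and that $O(\log\beta)$ Newton steps be taken first. The solution may be regular, nearly singular or singular, and the parameters do not depend on the iterates. The hyperplane condition is automatic for scalar equations, and for gradient equations in Hilbert space in the energy norm of a positive definite initial Hessian. The order $\log\log(1/\varepsilon)$ is optimal among prescribed parameter sequences. A local version holds uniformly near smooth simple folds.

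## 1. Introduction

This paper deals with the iterative computation of a solution $x^*$ of

$$F(x)=0,\tag{1.1}$$

where $F$ is a Fréchet-differentiable map from an open subset of a real Banach space $X$ into a real Banach space $Y$. Argyros and Magreñán [3] gave a common semilocal and local analysis of the secant-type methods

$$x_{n+1}=x_n-\delta F(x_n,y_n)^{-1}F(x_n),\qquad y_n=\theta_nx_n+(1-\theta_n)x_{n-1}.\tag{1.2}$$

Here $\{\theta_n\}$ is a bounded real sequence and $\delta F$ is a consistent approximation of $F'$. Two examples are the mean of $F'$ over the segment $[x,y]$ and the midpoint value $F'((x+y)/2)$. With the second one, every step costs the same as a Newton step. The value $\theta_n=1$ gives Newton's method, $\theta_n=0$ gives the secant method, and $\theta_n=2$ is called the Kurchatov method in [3].

Remark 3.3 of [3] raises the problem of choosing $\{\theta_n\}$ to obtain the best error bounds. The majorizing sequences used there depend on $\theta_n$ only through $|1-\theta_n|$ and $|\theta_n|$, so they cannot detect a gain from extrapolation. For Newton's method under Kantorovich's condition with Lipschitz constant $L$, the best bound valid on the whole class is $\|x_n-x^*\|\le 2^{-n}/L$ [9, 11]. It is attained by a scalar quadratic, so center-Lipschitz refinements such as [2, 3] do not improve it. Convergence is eventually quadratic at a regular solution, but the linear phase that comes first can be arbitrarily long.

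We show that a fixed choice of $\{\theta_n\}$ shortens this phase exponentially. For $k\ge1$, let $j(k)$ be the distance from $k$ to the set $\{1,2,4,8,\dots\}$. Define

$$\gamma_k=2^{-2^{j(k)}},\qquad \theta^*_n=\begin{cases}2-\gamma_k,& n=4k,\ k\ge1,\\ 1,&\text{otherwise,}\end{cases}\qquad E_n=2^{-2^{\,n/36-2}}.\tag{1.3}$$

The exponents $j(k)=0,0,1,0,1,2,1,0,1,2,3,4,3,\dots$ rise and fall in waves of doubling height.

Assume Kantorovich's hypotheses on the ball of radius $2/L$. Assume also that $F'(x_0)^{-1}F'(x^*)$ is bounded below by $1/\beta$ on a hyperplane. Theorem 3.2 shows that $O(\log\beta)$ Newton steps, followed by $n$ steps with the parameters $\theta^*_n$, give an error of at most $E_n/L$. Hence accuracy $\varepsilon/L$ is reached within

$$36\log_2\log_2(1/\varepsilon)+O(\log\beta)$$

steps, however ill-conditioned $F'(x^*)$ is in the remaining direction. Second derivatives need not exist, and the iteration performs no tests or line searches. The hyperplane condition cannot be dropped (Example 5.3). We work in exact arithmetic and have not optimized the constants.

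Several earlier lines of work are close to ours.

- Newton's method near singular and nearly singular roots is studied in [5, 10, 17]. Superlinear convergence at singular roots of smoother maps is obtained by over-relaxation in [14], by tensor models in [7], and by a homotopy endgame for polynomial systems in [12]. These methods compute their parameters or models from the iterates. The rising parts of (1.3) are a prescribed analogue of the relaxation factors just below 2 used by Kelley and Suresh [14].
- Prescribed scalings are known to accelerate Newton's iteration for the square root [16]. Gawlik and Nakatsukasa [8] obtain doubly exponential uniform approximation of $p$th roots in this way. The falling parts of (1.3) adapt that idea to general equations.
- Acceleration by a prescribed aperiodic schedule was established for gradient descent by Altschuler and Parrilo [1], where the gain is a power.
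- Minimax rates for monotone concave scalar equations, with slopes bounded away from zero, are determined in [18].

To our knowledge, a uniformly superlinear bound up to the Kantorovich threshold has not been obtained before with prescribed parameters, even for scalar equations.

Section 2 contains the scalar sequences and the lower bounds. The semilocal and local results are proved in Sections 3 and 4, and Section 5 gives examples. We write $U(x,r)$ for the open ball with center $x$ and radius $r$.

## 2. Majorizing sequences for the secant-type method

The first lemma describes the effect of (1.3). In its application, $\alpha_k$ measures the error at the start of the $k$th group of four steps, and $d$ measures the distance of $F'(x^*)$ from singularity. The sequence ends when the iterates enter the region of quadratic convergence.

**Lemma 2.1.** *Let $d\ge0$ and $\eta>0$. Let $\alpha_1,\alpha_2,\dots$ be a finite or infinite sequence of positive numbers with $\alpha_k\ge0.3d$ and $\alpha_1\le\eta/2$. Call $k$ safe if*

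$$\alpha_k\le\eta\gamma_k\quad\text{or}\quad\alpha_k^3\le\eta d^2.\tag{2.1}$$

*Suppose that, whenever $k$ is safe and $\alpha_{k+1}$ exists,*

$$\alpha_{k+1}\le0.9\min\Big\{\alpha_k,\ \max\Big(\gamma_k\alpha_k,\frac{d^2}{\gamma_k\alpha_k}\Big)\Big\}.\tag{2.2}$$

*Then every index is safe. Moreover, if $J\in\{1,2,4,\dots\}$ and $\alpha_{4J+20}$ exists, then $\alpha_{3J+1}\le\eta\,2^{-2^{J+1}}$.*

*Proof.* After dividing $\alpha_k$ and $d$ by $\eta$, we may take $\eta=1$. Let $k$ be safe. If $\alpha_k\le d^{2/3}$, then $\alpha_{k+1}\le d^{2/3}$. Otherwise $d^{2/3}<\alpha_k\le\gamma_k$, so $\gamma_k\alpha_k\le\gamma_k^2$ and $d^2/(\gamma_k\alpha_k)\le d^{2/3}$. In both cases

$$\alpha_{k+1}\le\max(\gamma_k^2,d^{2/3}).\tag{2.3}$$

Since $\gamma_1=1/2$ and $\gamma_{k+1}\ge\gamma_k^2$, every index is safe.

Suppose that $\alpha_{4J+20}$ exists and $\alpha_{3J+1}>2^{-2^{J+1}}=\gamma_{3J}^2$. By (2.3), $\alpha_{3J+1}\le d^{2/3}$. Therefore

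$$\alpha_{3J+1}/d\le\alpha_{3J+1}^{-1/2}<2^{2^J}=\gamma_{3J+1}^{-2}.$$

If $\alpha_k\le d\gamma_k^{-2}$, then $\alpha_{k+1}\le d/\gamma_k$. To see this, use the first term of the minimum in (2.2) when $\alpha_k\le d$, and the second term when $\alpha_k>d$.

For $3J+1\le k<4J$ we have $\gamma_k=\gamma_{k+1}^2$, and $\gamma_{4J}=1/2$. Induction gives $\alpha_{4J+1}\le2d$. Then $\alpha_{4J+20}\le2(0.9)^{19}d<0.3d$, a contradiction. $\square$

Next we determine what prescribed sequences cannot do. Take $F(x)=(x^2-d^2)/2$ with $0\le d\le1$ and $x_{-1}=x_0=1$. Kantorovich's condition holds with $L=1$. With the usual divided difference, (1.2) becomes

$$x_{n+1}=\frac{x_ny_n+d^2}{x_n+y_n}.\tag{2.4}$$

**Proposition 2.2.** *Let $\{\theta_n\}$ be a real sequence, independent of $d$, for which (2.4) is defined for all $d\in[0,1]$. Put $e_n=\sup_d|x_n-d|$.*

(a) *For $n\ge2$ we have $e_n\ge\frac12\exp(-9\cdot3^{n/2})$.*

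(b) *If $\theta_n\le1$ for all $n$, then $e_n\ge2^{-n}$.*

(c) *If $\{\theta_n\}$ is eventually periodic and its period contains the value $1$, then there is $c>0$ with $e_n\ge c^n$ for infinitely many $n$.*

*Proof.* (a) The iterate $x_n$ is an even rational function of $d$. Its degree $N_n$ satisfies $N_{-1}=N_0=0$ and $N_{n+1}\le2N_n+N_{n-1}+2$, so $N_n\le3^n$. Newman's theorem [15] states that, for $N\ge5$, a rational function of degree at most $N$ has uniform distance at least $\frac12e^{-9\sqrt N}$ from $|d|$ on $[-1,1]$. Take $N=3^n$.

(b) For $d=0$ we have $1/x_{n+1}=1/x_n+1/y_n$. By induction, $y_n\ge x_n>0$ and $x_n/2\le x_{n+1}<x_n$.

(c) A Newton step does not use $x_{n-1}$. Hence, along a suitable progression $n=n_1+kp$, we have $x_n/d=R^{\circ k}(R_0(1/d))$ with fixed odd rational functions $R$ and $R_0$. These functions map $\{0,\infty\}$ into itself and are Lipschitz in the spherical metric. So $x_n/d$ lies within spherical distance $C^{k+1}d$ of $\{0,\infty\}$, for a constant $C\ge1$. Taking $d$ to be a small fixed multiple of $C^{-k-1}$ gives $|x_n-d|\ge d/2$. $\square$

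By (a), every prescribed sequence needs at least a constant times $\log\log(1/\varepsilon)$ steps.

## 3. Semilocal convergence of the secant-type method

**Definition 3.1.** Let $L>0$ and $\beta\ge2$. The triplet $(F,\delta F,x_0)$ belongs to the class $\mathcal K(L,\beta)$ if the following hold.

$(\mathcal D_1)$ $F$ is differentiable on $U(x_0,2/L)$, $F'(x_0)$ is invertible, and for all $x,y,z$ in this ball

$$\|F'(x_0)^{-1}(\delta F(x,y)-F'(z))\|\le\tfrac L2(\|x-z\|+\|y-z\|).$$

$(\mathcal D_2)$ $2L\|F'(x_0)^{-1}F(x_0)\|\le1$.

$(\mathcal D_3)$ There is a closed subspace $W\subset X$ of codimension one with

$$\|w\|\le\beta\|F'(x_0)^{-1}F'(x^*)w\|\quad\text{for all }w\in W,$$

where $x^*$ is the limit of Newton's method started at $x_0$.

Condition $(\mathcal D_1)$ is the consistency condition of [3] with $l=L/2$. It implies that $\delta F(x,x)=F'(x)$ and that $F'(x_0)^{-1}F'$ is $L$-Lipschitz. Conversely, this Lipschitz condition gives $(\mathcal D_1)$ for the mean and midpoint choices of $\delta F$. By Kantorovich's theorem [11], $x^*$ exists and is the only solution in $\overline U(x_0,1/L)$.

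**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $(F,\delta F,x_0)\in\mathcal K(L,\beta)$, and let $n_0\ge C\log_2\beta$ be an integer. Put $\theta_n=1$ for $n<n_0$ and $\theta_{n_0+n}=\theta_n^*$ for $n\ge0$. Then the method (1.2) is well defined, and*

$$\|x_{n_0+n}-x^*\|\le E_n/L\qquad\text{for each }n=0,1,2,\dots.\tag{3.1}$$

The proof uses two auxiliary results. The first is a standard local estimate.

**Lemma 3.3.** *Let $d,\ell>0$, $H(0)=0$ and $\|H'(0)^{-1}\|\le1/d$. Suppose that on $U(0,d/\ell)$*

$$\|\delta H(x,y)-H'(z)\|\le\tfrac\ell2(\|x-z\|+\|y-z\|).$$

*Let $\theta_n\in[1,2]$, with no two consecutive values different from $1$. For the iterates $z_n$ of (1.2) applied to $H$, put $r_n=\ell\|z_n\|/d$. If $\theta_m=1$ and $r_m\le2/5$, then all later iterates are defined. For $n\ge m$ they satisfy $r_{n+1}\le r_n^2$ if $\theta_n=1$, and $r_{n+1}\le r_n$ otherwise.*

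*Proof.* A Newton step gives $r_{n+1}\le r_n^2/(2-2r_n)\le\min(r_n^2,r_n/3)$. If $\theta_n\ne1$, the preceding step was a Newton step and $\|y_n\|\le2\|z_n\|+\|z_{n-1}\|$. Hence

$$q:=\frac{\ell}{2d}(\|z_n\|+\|y_n\|)\le r_{n-1}\le\frac25.$$

The Banach lemma gives $\|\delta H(z_n,y_n)^{-1}\|\le1/(d(1-q))$. From $H(z_n)=\int_0^1H'(\tau z_n)z_n\,d\tau$ we get $\|\delta H(z_n,y_n)z_n-H(z_n)\|\le dq\|z_n\|$. Thus $r_{n+1}\le r_nq/(1-q)\le r_n$. $\square$

The second result treats a normal form. Let $W$ be a Banach space, give $Z=\mathbb R\times W$ the norm $\|(s,w)\|=|s|+\|w\|$, and let $K\ge2$. Let $G=(G_0,G_1):U(0,1/K)\to Z$ be differentiable, with approximation $\delta G=(\delta G_0,\delta G_1)$. Write $g(s)=G_0(s,0)$. Given $s_0\ge0$, consider the following conditions.

$(\mathcal N_1)$ $G(0)=0$ and $G'(0)(s,w)=(d\,s,w)$, where $d\ge0$.

$(\mathcal N_2)$ For $r\le1/K$ and $z,y,\zeta\in U(0,r)$, with $\Sigma=\frac12(\|z-\zeta\|+\|y-\zeta\|)$,

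$$\|\delta G_0(z,y)-G_0'(\zeta)\|\le(1+Kr)\Sigma,\qquad\|\delta G_1(z,y)-G_1'(\zeta)\|\le K\Sigma.$$

$(\mathcal N_3)$ For $0\le s\le s_0$,

$$g'(s)\ge s-K(d+s)^2,\qquad2g(s)\le g'(s)^2+K(d+s)^3.$$

**Proposition 3.4.** *There is an absolute constant $c\ge1$ such that the following holds with $\eta=K^{-c}$. Assume $(\mathcal N_1)$–$(\mathcal N_3)$, $0<d+s_0\le\eta$ and $\|w_0\|\le\eta(d+s_0)$. Then the method (1.2) for $G$, with parameters $\theta^*_n$ and starting point $z_0=(s_0,w_0)$, is well defined and satisfies $\|z_n\|\le E_n/2$.*

*Proof.* The symbol $O(q)$ denotes a quantity whose norm is at most $q$ times an absolute power of $K$. Finitely many such powers occur, and $c$ is chosen large compared with all of them.

Call $z=(s,w)$ *admissible* if

$$s>0,\qquad0.3d\le s\le s_0,\qquad\|w\|\le\sqrt\eta\,s.$$

Call $z$ *captured* if $d>0$ and $\|z\|\le d/3$. The map $H=(G_0,d\,G_1)$ has the same iterates as $G$, and it satisfies the hypotheses of Lemma 3.3 with $\ell=6/5$. That lemma therefore applies from any captured iterate that is followed by a Newton step.

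*Step 1: reduction of one step to a scalar step.* Let $z=(s,w)$ and $y=(t,w')$ satisfy

$$d+|s|+|t|\le R=O(\eta),\qquad\|w\|+\|w'\|+R^2\le\omega\le R.$$

By $(\mathcal N_1)$ and $(\mathcal N_2)$,

$$A:=\delta G(z,y)=\begin{pmatrix}a_0&O(R)\\O(R)&I+O(R)\end{pmatrix},$$

where

$$|a_0-g'(\tau)|\le\tfrac12(|s-\tau|+|t-\tau|)+O(\omega)\qquad(|\tau|\le R).\tag{3.2}$$

Suppose that $a>0$ satisfies $a=a_0+O(\omega)$ and $\omega=O(\sqrt\eta\,a)$. The Schur complement of the lower right block is $a+O(\omega)$, so $A$ is invertible.

Since $G(z)=(g(s)+O(R\omega),\,w+O(R^2))$, the next point $z^+=(s^+,w^+)$ satisfies

$$Az^+=Az-G(z)=\big(as-g(s)+O(R\omega),\ O(R^2)\big).$$

Put $\hat s=s-g(s)/a$. Block elimination gives

$$s^+=\hat s+O\Big(\frac\omega a(R+|\hat s|)\Big),\qquad w^+=O\big(R(R+|s^+|)\big).\tag{3.3}$$

*Step 2: a Newton step from an admissible point.* Let $z=(s,w)$ be admissible, and put $p=g'(s)$ and $h=g(s)/p$. Note that $d\le10s/3$ and $|ps-g(s)|\le s^2/2+O(s^3)$. With $(\mathcal N_2)$ and $(\mathcal N_3)$, this gives

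$$\begin{gathered}s-O(s^2)\le p\le d+s+O(s^2),\\ |s-h|\le s/2+O(s^2),\qquad h\le p/2+O(s^2).\end{gathered}\tag{3.4}$$

Step 1 with $y=z$ and $a=p$ yields

$$s^+=s-h+O(\|w\|+s^2),\qquad w^+=O(s^2).\tag{3.5}$$

Consequently

$$\max\Big(\frac{s-d}2,-\frac s2\Big)-O(\sqrt\eta\,s)\le s^+\le0.51s.$$

If $s\ge2d$, then $s^+\ge0.24s\ge0.3d$. If $s<2d$, then $s^+\ge-0.26d$, so either $s^+\ge0.3d\ge0.15s$ or $z^+$ is captured. We have proved the following.

> **(N)** Either $z^+$ is captured, or it is admissible with $s^+\le0.51s$ and $w^+=O((s^+)^2)$.

The constant in (N) does not depend on the earlier steps.

*Step 3: a group of four steps.* Let $z=(s,w)$ be admissible, with $s\le s_0/2$ and with $w=O(s^2)$ as supplied by (N). Let $0<\gamma\le1/2$, and assume that $s\le\eta\gamma$ or $s^3\le\eta d^2$.

Take four steps with parameters $1,\ 2-\gamma,\ 1,\ 1$, and call the resulting points $z^{(i)}=(s_i,w_i)$, $1\le i\le4$. Put

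$$u=d+s,\qquad\mu=\frac{d^2}{2u}+\frac{\gamma s}3,\qquad M=\max\Big(\gamma s,\frac{d^2}{\gamma s}\Big).$$

Then $d\le M$ and $\mu\le M$. Either alternative in our assumption gives

$$s^2=O(\eta\mu).\tag{3.6}$$

We claim that either one of $z^{(2)},z^{(3)},z^{(4)}$ is captured, or $z^{(4)}$ is admissible with

$$s_4\le0.9\min(s,M),\qquad w_4=O(s_4^2).\tag{3.7}$$

Keep $p$ and $h$ from Step 2, and put $\sigma=s-h$ and $t=s-(2-\gamma)h$. By (3.5), $z^{(1)}=(\sigma,0)+O(s^2)$, and the auxiliary point of the second step is $y=(t,0)+O(s^2)$. By (3.4),

$$-d-O(s^2)\le t\le\gamma s/2+O(s^2).\tag{3.8}$$

Let $a$ be the upper left entry of $\delta G(z^{(1)},y)$. From (3.2) with $\tau=s$, followed by (3.4),

$$a\ge p-\tfrac{3-\gamma}2h-O(s^2)\ge\tfrac{1+\gamma}2h-O(s^2)\ge\tfrac s4-O(s^2).$$

Step 1 gives $s_2=\sigma-g(\sigma)/a+O(s^2)$ and $w_2=O(s^2)$. Since $\sigma$ is the scalar Newton iterate of $s$, we have $|g(\sigma)|\le h^2/2+O(s^3)$. Hence $|s_2-\sigma|\le h/(1+\gamma)+O(s^2)$, and therefore

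$$s-2h+\frac{\gamma s}3-O(s^2)\le s_2\le s+O(s^2).\tag{3.9}$$

The main point is that the extrapolated step stops short of the region where $g'$ may vanish. By $(\mathcal N_3)$ and Taylor's formula at $0$,

$$(2h)^2=2g(s)\,\frac{2g(s)}{p^2}\le2g(s)+O(s^3)\le u^2-d^2+O(s^3).$$

Thus $2h\le u-d^2/(2u)+O(s^2)$. With (3.9) and (3.6), this yields

$$d+s_2\ge(1-O(\eta))\mu,\qquad w_2=O(\eta(d+s_2)).\tag{3.10}$$

We also need a second upper bound for $s_2$. Suppose first that $\sigma\ge0$. Then $(\mathcal N_3)$ gives $g(\sigma)\ge\sigma^2/2-O(s^3)$, and (3.2) with $\tau=0$ gives $a\le d+(\sigma+|t|)/2+O(s^2)$. Since $\sigma/a\le2+O(s)$,

$$s_2\le\frac\sigma a\Big(d+\frac{|t|}2\Big)+O(s^2)\le2d+|t|+O(s^2).$$

If $\sigma<0$, then $s<h\le u/2+O(s^2)$. So $s\le d+O(s^2)$, and (3.9) gives $s_2\le d+O(s^2)$. In both cases (3.6), (3.8) and (3.9) imply

$$s_2\le1.01\min(s,3M).\tag{3.11}$$

We distinguish three cases.

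**Case 1:** $s_2\ge0.3d$. By (3.10) and (3.11), $z^{(2)}$ is admissible. By (N), $z^{(3)}$ is captured, or it is admissible with $s_3\le1.7\min(s,M)$.

**Case 2:** $|s_2|<0.3d$. By (3.10), $z^{(2)}$ is captured.

**Case 3:** $s_2=-b$ with $0.3d\le b<d$. By (3.10), this is the only remaining possibility. It also follows from (3.10) that $\mu\le0.71d$ and $b\le(1+O(\eta))(d-\mu)$. Since $d^2=O(s^2)=O(\eta\mu)$,

$$a':=g'(-b)\ge d-b-O(d^2)\ge(1-O(\eta))\mu.$$

Apply Step 1 with $R=3d$ and $\omega=O(\eta\mu)$. With $\hat s=-b-g(-b)/a'$, we obtain

$$s_3=\hat s+O(\eta(d+|\hat s|)),\qquad w_3=O(d(d+|s_3|)).$$

For $0\le\tau\le b$ we have $g'(-b+\tau)\ge\max(a'-\tau,\tau)-O(d^2)$. Integrate the first bound over $[0,b/\sqrt2]$ and the second over $[b/\sqrt2,b]$. This gives $-g(-b)\ge a'b/\sqrt2-O(d^3)$. Hence $\hat s\ge-0.293d-O(\eta d)$, and so $s_3\ge-0.3d$.

If $s_3<0.3d$, then $z^{(3)}$ is captured. Otherwise Taylor's formula gives

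$$s_3\le(1+O(\eta))\frac{b^2}{2a'}\le(1+O(\eta))\frac{(d-\mu)^2}{2\mu}.$$

The last fraction decreases in $\mu$ on $(0,d]$. Replacing $\mu$ by $d^2/(2u)$ bounds it by $s+d^2/(4u)\le1.65s$. Replacing $\mu$ by $\gamma s/3$ bounds it by $1.5M$. So again $z^{(3)}$ is admissible with $s_3\le1.7\min(s,M)$.

One more application of (N) proves the claim. The estimates also show that the iterates of this group have norm at most $4s$.

*Step 4: conclusion.* The point $z_0$ is captured or admissible. Apply (N) three times. Then apply Step 3 to $z_{4k-1}$ with $\gamma=\gamma_k$, for $k=1,2,\dots$, stopping at the first capture. Every capture found in this way is followed by a Newton step.

Let $\alpha_k$ be the first coordinate of $z_{4k-1}$, as long as no capture has occurred. Then $\alpha_1\le s_0/2\le\eta/2$, and (3.7) is (2.2). By Lemma 2.1 each index is safe, so Step 3 can be repeated. All iterates are therefore defined and have norm at most $4\eta$. From $z_{4k-1}$ onward they have norm at most $4\alpha_k$.

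Let $J$ be a power of two and $n\ge18J+81$. If $\alpha_{4J+20}$ exists, Lemma 2.1 gives

$$\|z_n\|\le4\eta\,2^{-2^{J+1}}.$$

Otherwise capture occurs by index $16J+79$. At least $J+1$ Newton steps then follow before index $n$, and Lemma 3.3 gives the same bound.

For $n\ge99$, the largest permitted $J$ satisfies $J+1>n/36-2$. For $n<99$ we have $E_n\ge1/4$. Hence $\|z_n\|\le16\eta E_n\le E_n/2$ for all $n$. $\square$

*Proof of Theorem 3.2.* The method is invariant under affine changes of variable and invertible linear changes of the equation. We may therefore work with $f(x)=LF'(x_0)^{-1}F(x_0+x/L)$ on $U(0,2)$. Here $f'(0)=I$, $\|f(0)\|\le1/2$, and $f'$ is $1$-Lipschitz. We keep the name $x^*$ for the solution.

*The Newton polygon.* Let $\xi_n$ be the Newton iterates from $0$. The usual induction gives $\|\xi_{n+1}-\xi_n\|\le2^{-n-1}$ and $\|f(\xi_n)\|\le4^{-n}/2$. Define a continuous path by $\xi(2^{-n})=\xi_n$, affine interpolation, and $\xi(0)=x^*$. For $0<\rho\le1$ we have $\|\xi(\rho)\|\le1-\rho$ and

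$$\|\xi(\rho)-x^*\|\le\rho,\qquad\|f'(\xi(\rho))^{-1}\|\le1/\rho,\qquad\|f(\xi(\rho))\|\le\rho^2/2.\tag{3.12}$$

For the last inequality, write $\rho=2^{-n}(1-\tau/2)$ with $0\le\tau\le1$. Then $\|f(\xi(\rho))\|\le(1-\tau)4^{-n}/2+\tau^24^{-n}/8=\rho^2/2$.

*The normal form.* Put $A=f'(x^*)$, so that $\|I-A\|\le1$. The operators $(I-\tau(I-A))|_W:W\to X$, $0\le\tau\le1$, are all bounded below. The index of a semi-Fredholm operator is locally constant [13, Theorem IV.5.17], so $AW$ is a closed hyperplane.

Write $AW=\ker\varphi$ with $\|\varphi\|=1$. Choose $v$ with $\varphi(v)=1$ and $\|v\|\le2$, and define

$$Py=(A|_W)^{-1}(y-\varphi(y)v),\qquad\|P\|\le3\beta.\tag{3.13}$$

Then $PA$ is a projection onto $W$ of norm at most $6\beta$. Let $e$ be a unit vector spanning its kernel. We have $Ae=d\,v$, where $d=\varphi(Ae)$. Set

$$G(s,w)=\big(\varphi f(x^*+se+w),\ Pf(x^*+se+w)\big),$$

and transform $\delta f$ in the same way. Since $\|se+w\|\le|s|+\|w\|$, condition $(\mathcal N_2)$ holds for every $K\ge3\beta$. Condition $(\mathcal N_1)$ holds except possibly for the sign of $d$.

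*Verification of $(\mathcal N_3)$.* In this part the $O$-constants are absolute powers of $\beta$. Put $\rho_0=2^{-n_0}$, and suppose that $|d|$ and $\rho_0$ are at most $1/K$, where $K$ is a sufficiently large absolute power of $\beta$.

For $0<\rho\le\rho_0$, let $z=(s,w)$ be the coordinates of $\xi(\rho)$, and put $u=|d|+|s|$. By (3.12), $z=O(\rho)$ and

$$w=G_1(z)+O(\|z\|^2)=O(\rho^2).$$

Also $\rho\le\|f'(\xi(\rho))e\|\le2|d|+|s|+\|w\|$. Hence $\rho\le3u$ and $w=O(u^2)$.

Let $S(\rho)$ be the Schur complement of the lower right block of $G'(z)$. It is continuous on $[0,\rho_0]$ and nonzero for $\rho>0$. It satisfies $S(0)=d$ and $S(\rho)=g'(s)+O(u^2)$.

Choose the sign of $e$ so that the first coordinate $s_0$ of $\xi(\rho_0)$ is nonnegative. Then choose the sign of the pair $(\varphi,v)$ so that $S>0$ on $(0,\rho_0]$. It follows that $d\ge0$.

For $\|y\|\le1$, write $f'(\xi(\rho))^{-1}y=\sigma e+w'$. Block elimination gives

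$$S\sigma=\varphi(y)+O(u),\qquad w'=O(1+u|\sigma|).$$

By (3.12), $|\sigma|\le1/\rho+\|w'\|$, so $|\sigma|\le(1+O(u))/\rho$. Letting $\varphi(y)\to1$, we obtain

$$\rho\le(1+O(u))S=g'(s)+O(u^2).$$

Combining this with (3.12) gives

$$s\le\rho+\|w\|\le g'(s)+O(u^2),$$

$$2g(s)=2\varphi f(\xi(\rho))+O(u^3)\le\rho^2+O(u^3)\le g'(s)^2+O(u^3).$$

Every $s\in(0,s_0]$ occurs along the path, and the case $s=0$ is trivial. Thus $(\mathcal N_3)$ holds.

*End of the proof.* Let $\eta$ be given by Proposition 3.4 for this $K$.

If $|d|\le\eta/2$ and $\rho_0$ is small enough, the coordinates $(s_0,w_0)$ of $\xi_{n_0}$ satisfy $0<d+s_0\le\eta$ and $\|w_0\|\le O(\rho_0)(d+s_0)\le\eta(d+s_0)$. Proposition 3.4 then gives (3.1).

If $|d|>\eta/2$, then $A^{-1}y=\varphi(y)e/d+Py$, so $\|A^{-1}\|\le2/\eta+3\beta$. When $\rho_0(2/\eta+3\beta)\le2/5$, Lemma 3.3 with $\ell=1$ gives (3.1).

All the restrictions on $\rho_0$ hold if $\rho_0\le\beta^{-C}$ for a large absolute constant $C$. $\square$

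For two basic classes, Kantorovich's hypotheses already imply $(\mathcal D_3)$.

**Corollary 3.5.** *Assume $(\mathcal D_1)$ and $(\mathcal D_2)$. Suppose that $X=Y=\mathbb R$, or that $X=Y$ is a Hilbert space, $F$ is a gradient and $F'(x_0)=I$. Then $(\mathcal D_3)$ holds with $\beta=3$. Consequently (3.1) holds with an absolute $n_0$, and a single parameter sequence serves all such equations.*

*Proof.* For $X=\mathbb R$, take $W=\{0\}$. In the Hilbert case, use the normalized map $f$. The case $x^*=0$ is trivial, so write $x^*=te$ with $\|e\|=1$ and $0<t\le1$.

The function $k(\tau)=\langle(I-f'(\tau e))e,e\rangle$ is $1$-Lipschitz and vanishes at $0$. Put $q=t-k(t)\in[0,2t]$. Since $k(\tau)\le\min(\tau,2t-q-\tau)$,

$$0=\langle f(x^*),e\rangle=\langle f(0),e\rangle+t-\int_0^tk\ \ge\ -\frac{(1-t)^2}2+\frac{q^2}4.$$

Hence $q\le\sqrt2(1-t)$.

Let $w\perp e$ be a unit vector, and let $B$ be a symmetric trilinear form of norm at most one. Adding the values of its cubic form at $e+w$ and $e-w$ gives

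$$B(e,e,e)+3B(e,w,w)\le2\sqrt2.$$

Restrict the potential of $f$ to the plane spanned by $e$ and $w$, and mollify it. Apply the last inequality to minus its third derivative, integrate along $[0,x^*]$, and pass to the limit. The result is

$$k(t)+3\langle(I-f'(x^*))w,w\rangle\le2\sqrt2\,t.$$

Therefore $3\langle(I-f'(x^*))w,w\rangle\le(2\sqrt2-1)t+\sqrt2(1-t)<2$. So $\|f'(x^*)w\|\ge1/3$, and we may take $W=e^\perp$. $\square$

**Remark 3.6.** If $F=\nabla\Phi$ and $F'(x_0)$ is positive definite and invertible, the normalization $F'(x_0)=I$ amounts to using the energy norm of $F'(x_0)$. For example, suppose that $\nabla^2\Phi(x_0)\succeq mI$ with $m>0$, that $\nabla^2\Phi$ is $\Lambda$-Lipschitz, and that $2\Lambda\|\nabla\Phi(x_0)\|\le m^2$. Then the corollary applies in the energy norm, with $L=\Lambda m^{-3/2}$ and the mean or midpoint choice of $\delta F$.

## 4. Local convergence of the secant-type method

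For smoother maps, Kantorovich's condition can be replaced by a nondegeneracy condition on the second derivative.

**Theorem 4.1.** *For each $\beta\ge2$ there is $R^*>0$ with the following property. Let $F(x^*)=0$, put $A=F'(x^*)$, and assume:*

$(\mathcal L_1)$ *$F$ is twice differentiable on $U(x^*,1/\beta)$, $\|A\|\le\beta$, and on this ball*

$$\|F''(x)\|\le\beta,\qquad\|F''(x)-F''(y)\|\le\beta\|x-y\|,$$

$$\|\delta F(x,y)-F'(\tfrac{x+y}2)\|\le\beta\|x-y\|^2.$$

$(\mathcal L_2)$ *$A$ maps a closed hyperplane $W$ onto $\ker\varphi$, where $\|\varphi\|=1$, and $\|w\|\le\beta\|Aw\|$ on $W$.*

$(\mathcal L_3)$ *A unit vector $e_0$ satisfies $\|Ae_0\|\le R^*$ and $|\varphi F''(x^*)(e_0,e_0)|\ge1/\beta$.*

*Choose the sign of $e_0$ so that $\varphi(Ae_0)\cdot\varphi F''(x^*)(e_0,e_0)\ge0$. Let*

$$x_0=x^*+se_0+\zeta,\qquad0<s\le R^*,\quad\|\zeta\|\le R^*s.$$

*Then the method (1.2) with parameters $\theta^*_n$ is well defined, and $\|x_n-x^*\|\le E_n$ for all $n\ge0$.*

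*Proof.* The $O$-constants here depend only on $\beta$. Define $v$ and $P$ as in (3.13), and put $e=e_0-PAe_0=e_0+O(R^*)$. For small $R^*$, the vector $e$ spans the kernel of the projection $PA$. It satisfies $\|e\|\le2$ and $Ae=\varphi(Ae_0)v$.

The number $b=\varphi F''(x^*)(e,e)$ has the sign of $\varphi F''(x^*)(e_0,e_0)$, and $|b|\ge1/(2\beta)$. Set

$$G(s,w)=\big(b^{-1}\varphi F(x^*+se+w),\ PF(x^*+se+w)\big).$$

Then $(\mathcal N_1)$ holds with $0\le d=\varphi(Ae_0)/b\le2\beta R^*$, and $g''(0)=1$.

Multiply the norm of $W$ by $4\beta^2$. The other blocks of $G_0''(0)$ then have norm at most one, so $\|G_0''\|\le1+O(r)$ on $U(0,r)$. For $z,y,z'$ in that ball,

$$\|\delta G_0(z,y)-G_0'(z')\|\le(1+O(r))\big\|\tfrac{z+y}2-z'\big\|+O(\|z-y\|^2).$$

Since $\|z-y\|^2\le2r(\|z-z'\|+\|y-z'\|)$, the first inequality in $(\mathcal N_2)$ follows for a suitable $K=K(\beta)$. The second follows in the same way.

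Furthermore $g(s)=d\,s+s^2/2+O(|s|^3)$ and $g'(s)=d+s+O(s^2)$, which give $(\mathcal N_3)$.

The coordinates of $x_0$ are $s_0=s(1+O(R^*))$ and $w_0=O(R^*s)$. For small $R^*$, Proposition 3.4 applies, and $\|x_n-x^*\|\le2\|z_n\|\le E_n$. $\square$

**Remark 4.2.** Let a $C^3$ family $F(x,\lambda)$ have a simple fold at a solution $(\bar x,\bar\lambda)$. This means that $F_x$ is Fredholm of index zero there, its kernel is spanned by a unit vector $e_0$, and $F_{xx}(e_0,e_0)$ is not in its range. With the mean or midpoint choice of $\delta F$, conditions $(\mathcal L_1)$–$(\mathcal L_3)$ hold by continuity, with one $\beta$, at all nearby solutions. The convergence ball of [3, Theorem 4.1] shrinks to a point as the fold is approached. In Theorem 4.1, the size of the cone of starting points and the error bound both stay fixed.

## 5. Numerical examples

**Example 5.1.** Let $F(x)=x^2/2$ and $x_0=1$, the extremal equation for Kantorovich's bound. Use $\theta_n=\theta^*_n$. By (2.4), a Newton step halves the error, and the step with parameter $2-\gamma_k$ multiplies it by $\gamma_k/(1+\gamma_k)$. Thus

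$$x_{4m+1}=2^{-3m-1}\prod_{k=1}^m\big(1+2^{2^{j(k)}}\big)^{-1}.$$

The table lists $-\log_2|x_n-x^*|$.

| $n$ | 49 | 97 | 193 |
|---|---|---|---|
| Newton's method | 49 | 97 | 193 |
| Parameters (1.3) | $>84$ | $>647$ | $>131000$ |

**Example 5.2.** Consider Chandrasekhar's equation [4] in $L^1[0,1]$,

$$[F(x)](s)=x(s)-1-\frac c2\,x(s)\int_0^1\frac{s\,x(t)}{s+t}\,dt=0,\qquad0\le c\le1.$$

The case $c=1/2$ is computed in [3]. Take $x_0=0$ and the midpoint choice of $\delta F$. Then $F'(0)=I$ and $\|F(0)\|=1$. Since $\frac s{s+t}+\frac t{s+t}=1$, the derivative is $c/2$-Lipschitz. Hence $(\mathcal D_1)$ and $(\mathcal D_2)$ hold with $L=1/2$.

The successive approximations from $0$ increase and have norm at most $2$. By uniqueness their limit is $x^*$, so $x^*\ge1$.

The operator $Q=I-F'(x^*)$ satisfies $\int Qw=\frac c2\|x^*\|\int w$. For $w\ge0$ it satisfies $Qw\ge m\int w$, where $m(s)=cs/(2+2s)$. So $w\mapsto Qw-m\int w$ is a positive operator of norm

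$$\frac c2(\|x^*\|-1+\ln2)\le\frac{1+\ln2}2<\frac67.$$

Thus $(\mathcal D_3)$ holds with $\beta=7$ on $W=\{w:\int w=0\}$. Theorem 3.2 gives $\|x_{n_0+n}-x^*\|\le2E_n$ for all $c\in[0,1]$, with the same parameters.

At $c=1$, the integrals of the Newton iterates are the Newton iterates for $(t-2)^2=0$. The error of Newton's method is therefore at least $2^{1-n}$.

**Example 5.3.** Condition $(\mathcal D_3)$ cannot be omitted from Theorem 3.2. We use the known decomposition of Newton's iteration by Strahler number [6]. For $x=(x^{(0)},x^{(1)},\dots)\in\ell^1$, put

$$F(x)^{(0)}=x^{(0)}-\tfrac12,\qquad F(x)^{(k)}=x^{(k)}\Big(1-\sum_{i<k}x^{(i)}\Big)-\tfrac12\big(x^{(k-1)}\big)^2\quad(k\ge1).$$

The second derivative sends each pair of coordinate vectors to a vector of norm one. So $(\mathcal D_1)$ and $(\mathcal D_2)$ hold at $x_0=0$, with $L=1$ and the midpoint choice of $\delta F$. The solution has coordinates $2^{-k-1}$.

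Suppose that $x$ and $y$ vanish in all coordinates $k\ge n$. Then $F(x)$ vanishes in the coordinates $k>n$, and the rows $k>n$ of $\delta F(x,y)$ have only diagonal entries. Starting from $x_{-1}=x_0=0$, it follows that every well-defined iterate $x_n$ vanishes in the coordinates $k\ge n$. Hence $\|x_n-x^*\|\ge2^{-n}$ for every choice of $\{\theta_n\}$.

We do not know whether prescribed parameters can give uniform superlinear convergence when $W$ is only assumed to have codimension two.
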